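# Automated Market Making with a Community Battery: A Characterization of the Linear Bonding Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Automated Market Maker (AMM) for an energy community can keep an inventory in a shared battery and quote prices from its state of charge. We characterize such AMMs for a lossless battery of capacity $B$ with no power limit, a smooth bonding curve, batch execution at the post-trade price, and price-taking prosumers who plan on a finite event tree. With the linear curve, equilibrium prices are unique and solve a convex program. Against a planner with a battery of capacity $C$, every equilibrium loses at most $\Lambda C^2/(8B)$ per session plus a one-off constant, where $\Lambda$ is the width of the tariff band. No online policy has a smaller worst-case long-run loss when $2B/C$ is an integer. Every nonlinear curve, including the constant-product curve, exceeds this bound for some $C$. It also admits multiple equilibrium prices and can require superpolynomial communication between prosumers with private concave utilities. If it is efficiently computable, finding an equilibrium to inverse-polynomial accuracy is PPAD-hard, already for two days, flat tariffs, and home batteries facing idiosyncratic shocks. Multiplicity and hardness also hold for the standard inventory-free rules, such as the mid-market rate.

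## 1 Introduction

Households with solar panels and batteries buy power from the grid at a retail price and sell it back for much less. A community can keep this spread by trading internally, provided that its prices lead members to store and consume at the right times. Fabi et al. (2025) propose to set these prices with an AMM. Nobody bids: meters record the flows, and a published curve turns them into prices. The aim is an equilibrium that is efficient, unique in the aggregate, and computable from one convex program.

That paper leaves two design questions open. First, its analysis does not select a curve. Second, its AMM holds no inventory, and the authors ask what happens when it is given a community battery and prices from the state of charge. Fabi and Leloup (2026) list this second problem as still open.

We show that the two questions have a common answer. For the inventory-free AMMs, all three aims fail in general. With an inventory, they are met together by exactly one curve, efficiency being understood up to an explicit bound that does not depend on the size of the community. This curve gives the rule

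$$p_t=\operatorname{clip}_{[\underline\lambda_t,\overline\lambda_t]}\Big(p_{t-1}-\frac{\Lambda}{B}X_t\Big),\tag{1}$$

where $X_t$ is the community's net supply and $\underline\lambda_t,\overline\lambda_t$ are the grid's feed-in and retail prices.

### 1.1 Contribution and Paper Structure

Sections 2 and 3 define the market and the prosumers. The community battery is lossless and has no power limit. Each batch trades at the post-trade price of a smooth decreasing curve. Prosumers take prices as given, may own storage, and plan over an arbitrary finite tree of weather events.

Section 4 contains the results.

1. **Efficiency.** With any curve, equilibrium welfare is at least that of a planner without a community battery, less a one-off constant. Against a planner with a battery of capacity $C$, the linear curve loses at most $\Lambda C^2/(8B)$ per session in the long run. This is exactly the best guarantee of any online policy when $2B/C$ is an integer, and within a factor $25/24$ of it for every $C\le B$. No other curve meets the bound for all $C$.
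2. **Uniqueness.** Equilibrium prices are unique in every economy if and only if the curve is linear.
3. **Computation.** With the linear curve and prosumers who solve linear programs, an equilibrium solves a convex quadratic program of size polynomial in the event tree and the prosumer data. With any other efficiently computable curve, finding one to inverse-polynomial accuracy is PPAD-hard.
4. **Decentralization.** Two groups with private smooth concave utilities can always reach an approximate equilibrium with polynomial communication if and only if the curve is linear. This needs no complexity assumption.

Section 4.4 shows what goes wrong without an inventory, and corrects the welfare equivalence stated by Fabi et al. (2025). Proofs are in the Appendix.

### Related Work

**Energy Sharing.** Pricing at the grid's marginal tariff (Kalathil et al., 2016) makes the price jump when the community is in balance. Dynamic net metering (Alahmed and Tong, 2023) is efficient, but its operator computes prices from members' demand functions. Rule (1) is Lipschitz and uses only tariffs and metered totals.

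**Automated Market Makers.** Execution at the post-trade price is due to Canidio and Fritsch (2023). Goyal et al. (2023) and Milionis et al. (2023) select curves for a liquidity provider with a prior. Our criteria concern the equilibrium among traders and use no prior. Huberman and Stanzl (2004) single out linear price impact by excluding profitable round trips. We adapt their round-trip idea to a different property, the monotonicity of the price map.

**Storage Control.** A shadow price that is affine in the state of charge underlies Lyapunov storage control, which achieves optimality gaps of order $1/B$ (Urgaonkar et al., 2011; Qin et al., 2016). Our quadratic potential comes from that literature. We add an equilibrium among forward-looking agents, an exact constant, and a matching lower bound. Comparing against a benchmark with a different capacity follows Sleator and Tarjan (1985). Correa et al. (2023) compare online and clairvoyant trading under random prices.

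**Mean-Field Games and Complexity.** Our uniqueness proof combines the monotonicity argument of Lasry and Lions (2007) with an inequality known for the stop operator of hysteresis theory (Brokate and Sprekels, 1996). Chen et al. (2017) turn non-monotonicity into PPAD-hardness in exchange economies, and Cai and Daskalakis (2011) obtain hardness by mixing coordination and zero-sum interactions. Both ideas inform our reduction. Hardness is also known for congestion and mean-field games whose interaction is part of the input (Klimm and Warode, 2020; Yardim et al., 2024). Here the market is fixed in advance, and only the population and the number of sessions vary.

## 2 An Energy Sharing Market with Inventory

### 2.1 The Microgrid

There are $T$ trading sessions. Public information, such as the weather, is revealed along a finite event tree whose nodes have positive probability. All aggregate processes are adapted to this tree. Sessions carry deterministic discount weights $1\ge\gamma_1\ge\dots\ge\gamma_T>0$. We write

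$$\langle p,x\rangle=\mathbb E\sum_{t=1}^T\gamma_tp_tx_t,\qquad \Delta x_t=x_t-x_{t-1}.$$

The grid buys at $\underline\lambda_t$ and sells at $\overline\lambda_t>\underline\lambda_t$. Both lie in a fixed band $[\underline\lambda,\overline\lambda]\subset[0,\infty)$ of width $\Lambda$. Tariffs are *flat* if they always equal the endpoints of the band. A net export $g$ earns the concave revenue

$$w_t(g)=\underline\lambda_tg^+-\overline\lambda_tg^-.$$

### 2.2 AMM Construction

A *bonding curve* is a $C^2$ function $\rho:[0,B]\to[\underline\lambda,\overline\lambda]$ with $\rho'<0$, $\rho(0)=\overline\lambda$ and $\rho(B)=\underline\lambda$. It is the marginal price of the trading function $\psi(b,M)=M+\Phi(b)$, where $b$ is stored energy, $M$ is cash, and $\Phi(b)=\int_0^b\rho$.

**Definition 1 (Inventory AMM).** The battery starts at $b_0\in[0,B]$, and $p_0=\rho(b_0)$. In session $t$, given the aggregate netput $X_t$:

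1. the new inventory $b_t$ is the point of $I_t=\rho^{-1}([\underline\lambda_t,\overline\lambda_t])$ nearest to $b_{t-1}+X_t$;
2. every prosumer buys or sells at $p_t=\rho(b_t)$;
3. the residual $g_t=X_t-\Delta b_t$ is traded with the grid.

The *linear curve* is $\rho(b)=\overline\lambda-kb$ with $k=\Lambda/B$. It gives rule (1). For $\underline\lambda>0$, the constant-product curve with concentrated liquidity is the one for which $\rho^{-1/2}$ is affine.

### 2.3 Market Design Guarantees

A single price makes the mechanism anonymous and immune to merging or splitting accounts. It also has the following properties.

**Proposition 1.** *For every bonding curve:*

*(a) $p_t$ is a supergradient of $w_t$ at $g_t$, that is, $p_t\in[\underline\lambda_t,\overline\lambda_t]$ and $p_tg_t=w_t(g_t)$. No other choice of $b_t$ has this property.*

*(b) $p_t$ is a nonincreasing Lipschitz function of $X_t$.*

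*(c) $\psi(b_t,M_t)$ never decreases. Hence initial cash $\Phi(B)-\Phi(b_0)$ suffices on every path and for every horizon.*

Thus the AMM is self-financing over time, although its budget need not balance within a session. Its earnings belong to the community and count toward welfare.

## 3 Prosumer Optimization

### 3.1 Prosumer Model

There are finitely many classes of atomless prosumers. Class $j$ chooses a contingent plan $a_j$ from a nonempty polytope $\mathcal A_j$. The plan yields a netput process $x_j(a_j)$, which is affine in $a_j$ and already averaged over the members' idiosyncratic shocks. It also yields an expected discounted utility $v_j(a_j)$, which is continuous and concave. The aggregate netput is $X=\sum_jx_j(a_j)$.

An *economy* consists of the tree, the weights, the tariffs, $b_0$ and the classes. It is *polyhedral* if every $v_j$ is linear. For computational statements, its data are rational and its tree is given explicitly.

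A *household economy* is a polyhedral economy of the kind studied by Fabi et al. (2025). Each prosumer has a connection limit and possibly a lossless battery with energy and power limits. She learns her generation and load at the start of each day and maximizes her expected net payment, so $v_j=0$.

### 3.2 Equilibrium Concept

Let $\Pi_j(p)=\max_{a_j\in\mathcal A_j}\{v_j(a_j)+\langle p,x_j(a_j)\rangle\}$.

**Definition 2 (Mean-Field Equilibrium).** A profile $a$ is an *$\varepsilon$-equilibrium* if the prices $p$ that it generates satisfy

$$\sum_j\big[\Pi_j(p)-v_j(a_j)-\langle p,x_j(a_j)\rangle\big]\le\varepsilon.$$

An *equilibrium* is a $0$-equilibrium.

Prices are continuous in $a$, so an equilibrium exists by Kakutani's theorem.

## 4 Equilibrium Analysis

### 4.1 Efficiency and Mechanism Comparison

Welfare under the AMM is

$$W(a)=\sum_jv_j(a_j)+\mathbb E\sum_t\gamma_tw_t(g_t).$$

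Let $W^*(C)$ be the welfare of a planner who knows the economy, dictates all plans, and operates a battery of capacity $C$ starting at $Cb_0/B$. Then $W^*(0)$ is the benchmark of Fabi et al. (2025), and $W^*(B)$ is the first best with the AMM's own battery.

**Proposition 2 (Welfare Guarantee).** *Let $a$ be an $\varepsilon$-equilibrium of any economy.*

*(a) For every bonding curve, $W^*(0)-W(a)\le\overline\lambda B+\varepsilon$.*

*(b) For the linear curve and every $C\ge0$,*

$$W^*(C)-W(a)\le\frac{\Lambda C^2}{8B}\sum_t\gamma_t+\overline\lambda(B+C)+\varepsilon.$$

Neither bound depends on the population or on the law of the weather. Any further storage can be handed to price-taking operators, who are simply additional classes. The loss against the first best of the whole installation then remains at most $\Lambda B/8$ per session, plus the one-off term.

To assess the constant, consider *spot economies*. These have flat tariffs, no uncertainty and no discounting. A single class chooses $|x_t|\le\max\{B,C\}$ and has utility $-\sum_t\xi_tx_t$, where $\xi_t\in[\underline\lambda,\overline\lambda]$. An *online policy* chooses $x_t$ and $b_t\in[0,B]$, possibly at random, knowing $\xi_1,\dots,\xi_t$ but not later values. This covers any spot auction with truthful bids. It does not cover mechanisms that collect forecasts.

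The *long-run loss* of a curve is

$$L_\rho(C)=\limsup_{T\to\infty}\frac1T\sup\,[W^*(C)-W(a)],$$

where the supremum runs over all undiscounted $T$-session economies and their equilibria.

**Proposition 3 (Optimality).**

*(a) For every $C>0$, every integer $m\ge1$ and every online policy, some $T$-session spot economy gives the policy an expected loss against $W^*(C)$ of at least*

$$(T-1)\,\frac{\Lambda C^2}{8B}\Big[1-\Big(1-\frac{2B}{mC}\Big)^2\Big]-\overline\lambda(B+C).$$

*(b) If $\rho$ is nonlinear, then $L_\rho(C)>\Lambda C^2/(8B)$ for some $C=2B/m$.*

The bracket equals $1$ when $C=2B/m$, and in particular when $C=B$. For any $C\le B$, some $m$ satisfies $|1-2B/(mC)|\le1/5$, which makes the bracket at least $24/25$. One fixed curve is therefore optimal or nearly optimal against all these planners at once.

This is a worst-case statement. In a predictable environment, a controller with forecasts can earn much more from the battery than the AMM does.

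**Remark on Market Power.** Suppose that each of $N$ classes is one prosumer with $|x_{jt}|\le\bar x$, who commits to a plan and anticipates her effect on prices. Under (1), her deviation changes $p_t$ by at most $2k\bar xt$. Every pure Nash equilibrium is thus an $\varepsilon$-equilibrium with $\varepsilon=2Nk\bar x^2\sum_tt\gamma_t$, and Proposition 2 applies. Since $k=\Lambda/B$, this term argues against making the battery too small.

### 4.2 Uniqueness and Equilibrium Computation

We measure the cost of decentralization by communication. A *private economy of size $S$* has two classes whose plan sets are unit cubes. Everything is public except $v_j$, which only class $j$ knows. The number $S$ bounds the number of nodes, the total dimension, the netput coefficients, the norm and Lipschitz constant of each $\nabla v_j$, and $1/\varepsilon$. The classes exchange bits in order to output an $\varepsilon$-equilibrium with probability at least $2/3$.

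**Proposition 4 (The Linear Curve).** *Let $\rho$ be linear.*

*(a) All equilibria of an economy have the same prices, inventories and welfare.*

*(b) The equilibria, with their prices, are exactly the minimizers of the convex function*

$$\mathcal G(a,p)=\sum_j\big[\Pi_j(p)-v_j(a_j)\big]-\mathbb E\sum_t\gamma_tw_t\Big(X_t+\frac{\Delta p_t}{k}\Big)+\frac1k\langle p,\Delta p\rangle$$

*over $a_j\in\mathcal A_j$ and adapted $p_t\in[\underline\lambda_t,\overline\lambda_t]$. In a polyhedral economy, an exact equilibrium can be computed in polynomial time.*

*(c) In a private economy, $\mathrm{poly}(S)$ bits of communication suffice.*

All three parts rest on the fact that the map from netput processes to price processes is monotone.

Any curvature destroys monotonicity. Consider a small extra position that is sold to the AMM gradually where the curve is flat and bought back gradually where it is steep. On balance, the price changes that it causes favor it. In addition, early flows move late prices, while late flows do not move early ones. We show that these two effects let home batteries simulate any two-action polymatrix game.

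Call an AMM *computable* if its parameters are rational and its prices can be evaluated in time polynomial in the input length and the number of digits requested.

**Proposition 5 (Nonlinear Curves).** *Fix any nonlinear bonding curve.*

*(a) Some household economy has two equilibria with different prices.*

*(b) If the AMM is computable, finding an $\varepsilon$-equilibrium of a household economy is PPAD-hard, with $1/\varepsilon$ given in unary.*

*(c) Private economies require $2^{S^{\Omega(1)}}$ bits of communication in the worst case.*

*The economies in (a) and (b) have two days, flat tariffs and no public uncertainty. Their only randomness is each household's own second-day profile. The number of sessions per day is part of the input.*

Part (c) applies to any process in which the two classes act on their own utilities and exchange finite-precision messages. It therefore covers price iterations, distributed optimization and learning dynamics.

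### 4.3 Characterization of the Bonding Curve

Propositions 2–5 together give the main result.

**Theorem 1.** *For an inventory AMM with bonding curve $\rho$, the following are equivalent:*

1. *$\rho$ is linear;*
2. *$L_\rho(C)\le\Lambda C^2/(8B)$ for every $C\ge0$;*
3. *equilibrium prices are unique in every economy;*
4. *polynomial communication suffices in every private economy.*

*If the AMM is computable and PPAD is not solvable in polynomial time, they are also equivalent to:*

5. *an $\varepsilon$-equilibrium of any polyhedral economy can be found in time polynomial in its description and $1/\varepsilon$.*

### 4.4 Market Makers without Inventory

An *inventory-free AMM* pays sellers $r(y)$ and charges buyers $c(y)$, where $y=s/d$ is the session's ratio of supply to demand. Under flat tariffs, we require $r,c:(0,\infty)\to[\underline\lambda,\overline\lambda]$ to be continuous, nonincreasing, and $C^2$ outside a finite set. We also require exact budget balance, with the grid trade included:

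$$s\,r(s/d)-d\,c(s/d)=w(s-d).\tag{2}$$

For $\underline\lambda>0$, this class contains the mid-market-rate, supply-demand-ratio, hyperbolic and logarithmic rules of Fabi et al. (2025). Equilibrium is defined as before, with sales paid at $r$ and purchases charged at $c$.

**Proposition 6 (No Inventory).** *Every inventory-free AMM has equilibria, in polyhedral economies, whose loss against $W^*(0)$ is proportional to the horizon and to the volume traded. It also satisfies parts (a) and (b) of Proposition 5.*

**Remark on Welfare Equivalence.** Fabi et al. (2025) state that the equilibria of their AMMs solve the planner's problem. Their proof neglects one prosumer's effect on each of the others. Each such effect is of order $1/N$, but their sum does not vanish.

Their Paris tariffs give a direct counterexample. Take consumers with fixed loads and a small group that owns only batteries. Under the mid-market rate, this group would buy off-peak at 16.96 c€/kWh and sell at peak for $(21.46+8.86)/2=15.16$. It therefore stays idle, although each kWh shifted would save the community 4.5 c€.

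## 5 Conclusion

With a battery as inventory, an energy AMM can quote continuous prices, finance itself, and match the planner without a community battery up to a one-off cost. Among smooth curves, the linear one is selected by each of four requirements: optimal worst-case welfare, unique prices, polynomial communication, and, under the usual PPAD assumption, polynomial-time computation.

The main limitation is the ideal battery. Conversion losses would call for a spread between charging and discharging prices. We also leave open other execution rules, and strategic prosumers who react to each other's past flows.

## Appendix: Proofs

We use summation by parts in the following form, with $\gamma_{T+1}=0$:

$$\sum_t\gamma_t\Delta\Psi_t=\sum_t(\gamma_t-\gamma_{t+1})(\Psi_t-\Psi_0).\tag{3}$$

The coefficients on the right are nonnegative and sum to at most $1$.

### Proof of Proposition 1

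Take a candidate level $b$ and let $g=b_{t-1}+X_t-b$. Then $\rho(b)$ is a supergradient of $w_t$ at $g$ exactly when $b\in I_t$, with $b=\max I_t$ if $g>0$ and $b=\min I_t$ if $g<0$. This is the nearest-point condition, which proves (a).

Projection onto an interval is nondecreasing and $1$-Lipschitz, which gives (b).

By (a), $\Delta M_t=w_t(g_t)-p_tX_t=-p_t\Delta b_t$. Concavity of $\Phi$ gives

$$p_t\Delta b_t\le\Phi(b_t)-\Phi(b_{t-1}),\tag{4}$$

so $\psi$ does not decrease. Hence $M_t\ge M_0+\Phi(b_0)-\Phi(B)$. ∎

### Proof of Proposition 2

Let the planner use plans $a'$, with aggregate netput $X'$, and battery levels $\beta_t\in[0,C]$. By the supergradient property,

$$w_t(X'_t-\Delta\beta_t)\le w_t(g_t)+p_t(X'_t-X_t)+p_t(\Delta b_t-\Delta\beta_t).$$

Definition 2 gives $\sum_j[v_j(a'_j)-v_j(a_j)]+\langle p,X'-X\rangle\le\varepsilon$. Therefore

$$W^*(C)-W(a)\le\varepsilon+\langle p,\Delta b-\Delta\beta\rangle.\tag{5}$$

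For $C=0$, combine (5) with (4), (3) and $0\le\Phi\le\overline\lambda B$. This proves (a).

For the linear curve, $p_t\Delta b_t=\Phi(b_t)-\Phi(b_{t-1})-(\Delta p_t)^2/(2k)$. Set $\Psi_t=\Phi(b_t)-p_t(\beta_t-C/2)$. On every path,

$$p_t(\Delta b_t-\Delta\beta_t)=\Delta\Psi_t+\Big(\beta_{t-1}-\frac C2\Big)\Delta p_t-\frac{(\Delta p_t)^2}{2k}\le\Delta\Psi_t+\frac{kC^2}{8}.$$

The inequality maximizes over $\Delta p_t$ and uses $|\beta_{t-1}-C/2|\le C/2$. The values of $\Psi$ lie in an interval of length $\overline\lambda(B+C)$, so (3) and (5) give (b). ∎

### Proof of Proposition 3

Let $h=\Lambda/m$ and $q_i=\underline\lambda+ih$ for $0\le i\le m$.

**Part (a).** Draw $\xi$ as a stationary random walk on $\{q_0,\dots,q_m\}$. From an interior point it moves by $\pm h$ with equal probability, and from an endpoint it moves inward. The two endpoints have total stationary probability $1/m$.

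Since $w(g)\le\xi_tg$, the policy's welfare is at most

$$-\sum_t\xi_t\Delta b_t=\sum_{t<T}\Big(b_t-\frac B2\Big)(\xi_{t+1}-\xi_t)+\xi_1\Big(b_0-\frac B2\Big)-\xi_T\Big(b_T-\frac B2\Big).$$

Given the past, the next increment has mean $0$ at interior points and $\pm h$ at the endpoints. The expected welfare is therefore at most $(T-1)Bh/(2m)+\overline\lambda B$.

Each realization of $\xi$ is a deterministic economy, which its planner knows. Let the planner set $\beta_t=C$ if $\xi_{t+1}>\xi_t$ and $\beta_t=0$ otherwise, with $x_t=\Delta\beta_t$. By the same identity, it earns at least $(T-1)Ch/2-\overline\lambda C$.

Some realization thus has an expected loss of at least

$$(T-1)\Lambda\Big(\frac{C}{2m}-\frac{B}{2m^2}\Big)-\overline\lambda(B+C),$$

which equals the stated bound.

**Part (b).** Let $C=2B/m$ and $\ell_i=\rho^{-1}(q_{i-1})-\rho^{-1}(q_i)$. Let $\xi$ alternate between $q_{i-1}$ and $q_i$. Setting $b_t=\rho^{-1}(\xi_t)$ and $x_t=\Delta b_t$ gives an equilibrium, because $p=\xi$ leaves the class indifferent. Its welfare is $Th\ell_i/2+O(1)$, while the planner earns at least $ThC/2-O(1)$. Hence $L_\rho(C)\ge h(C-\ell_i)/2$.

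Suppose that $L_\rho(C)\le\Lambda C^2/(8B)=hB/(2m)$. Then $\ell_i\ge B/m$ for every $i$. The $\ell_i$ sum to $B$, so they all equal $B/m$. If this holds for every $m$, then $\rho$ agrees with the linear curve on a dense set, and hence everywhere. ∎

### Proof of Proposition 4

**Monotonicity.** For any process $u$ with $u_0=0$, identity (3) gives

$$\langle u,\Delta u\rangle=\frac12\,\mathbb E\sum_t\gamma_t\big[(\Delta u_t)^2+\Delta(u_t^2)\big]\ge\frac12\langle\Delta u,\Delta u\rangle.\tag{6}$$

Let $X,X'$ generate prices $p,p'$ and grid trades $g,g'$, and put $u=p-p'$. Supergradients of a concave function are nonincreasing, so $u_t(g_t-g'_t)\le0$. Also $X-X'=g-g'-\Delta u/k$. Therefore

$$\langle p-p',X-X'\rangle\le-\frac1{2k}\langle\Delta u,\Delta u\rangle.\tag{7}$$

**Part (a).** For two equilibria, adding the optimality inequalities of all classes gives $\langle p-p',X-X'\rangle\ge0$. By (7), $p=p'$. Prices determine the inventories, and also the welfare $W=\sum_j\Pi_j(p)-\langle p,\Delta b\rangle$.

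**Part (b).** Each $\Pi_j$ is convex, and $v_j$ and $w_t$ are concave. The last term of $\mathcal G$ is convex by (6), since $p_0$ is fixed. With $g=X+\Delta p/k$,

$$\mathcal G(a,p)=\sum_j\big[\Pi_j(p)-v_j(a_j)-\langle p,x_j(a_j)\rangle\big]+\mathbb E\sum_t\gamma_t\big[p_tg_t-w_t(g_t)\big].$$

Both sums are nonnegative. By Proposition 1(a) and induction on $t$, the second vanishes exactly when $a$ generates $p$. The first vanishes exactly when all plans are optimal at $p$. Equilibria exist, so they are exactly the minimizers.

In a polyhedral economy, linear programming duality writes $\Pi_j(p)$ as a minimum of a linear function under constraints that are linear in $p$ and the dual variables. Each $-w_t$ is a maximum of two linear functions. We obtain a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980).

**Part (c).** Let $G(a)$ stack the gradients of the class payoffs, with prices held at those generated by $a$. By (7) and concavity,

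$$(G(a)-G(a'))\cdot(a-a')\le0.$$

Rule (1) gives $|p_t-p'_t|\le k\sum_{\tau\le t}|X_\tau-X'_\tau|$. So the norm and Lipschitz constant of $G$ are bounded by some $L=\mathrm{poly}(S)$.

Put $\mu=\varepsilon/(2S)$ and $\eta=\mu/(L+\mu)^2$. The map

$$a\mapsto\operatorname{Proj}\big(a+\eta(G(a)-\mu a)\big)$$

is a contraction of the cube with factor $(1-\mu^2/(L+\mu)^2)^{1/2}$. Its fixed point satisfies $G(a)\cdot(a'-a)\le\mu S=\varepsilon/2$ for all $a'$. By concavity, this also bounds the regret in Definition 2.

Each class can update its own coordinates and send them rounded to $O(\log S)$ bits each. The contraction keeps the accumulated rounding error inverse-polynomially small. After $\mathrm{poly}(S)$ rounds the profile is an $\varepsilon$-equilibrium. ∎

### Two Lemmas for the Negative Results

Take flat tariffs. A *block* is a group of consecutive sessions whose prices depend only on the flows inside it. It has $K$ *slots* and a price map $F$. One more unit injected in slot $i$ raises the coordinate $z_i$ by one and earns $F_i(z)$.

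- For an inventory AMM, a block opens with a fixed net demand $B$, which empties the battery. The next $K$ sessions are its slots. While the partial sums stay in $(0,B)$, we have $F_t(z)=\rho(z_1+\dots+z_t)$.
- For an inventory-free AMM, a block is one session with $s,d>0$. Here $z=(s,-d)$ and $F=(r,c)$.

Call a rational point $z^\circ$ *expressive* if $F$ is $C^2$ near it and its Jacobian $J$ there satisfies, after relabeling the slots,

$$J_{11}<0,\qquad u^\top Ju>0\ \text{ for some }u,\qquad J\ne J^\top.$$

Below, constants depend only on the AMM. The notation $O^*(\cdot)$ also hides polynomial factors in $n$.

**Lemma 1.** *Let $z^\circ$ be expressive. Every $Q\in[-1,1]^{n\times n}$ can be written as $\sum_\ell D_\ell^\top JD_\ell$, using $O(n^2)$ matrices $D_\ell\in\mathbb R^{K\times n}$ with bounded entries.*

*Proof.* If $D=uf^\top$, then $D^\top JD=(u^\top Ju)ff^\top$. The scalar can take either sign, so every multiple of $ff^\top$ is available. With $f=e_i$, $e_j$ and $e_i+e_j$, three terms give any symmetric matrix supported on the indices $\{i,j\}$.

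Since $J\ne J^\top$, there are $u,u'$ with $u^\top Ju'-u'^\top Ju=1$. For $i\ne j$ and $D=ue_i^\top\pm u'e_j^\top$, the matrix $D^\top JD\mp e_ie_j^\top$ is symmetric and supported on $\{i,j\}$. So at most four terms give $\pm e_ie_j^\top$. Scale them by $\sqrt{|Q_{ij}|}$ and sum over $i,j$. ∎

**Lemma 2.** *Let $z^\circ$ be expressive and $\kappa=-J_{11}$. There are a rational $\gamma<1$ and a polynomial $P$ with the following property. Let $Q\in[-1,1]^{n\times n}$ and $h\in[-1,1]^n$, let $0<\theta\le1/P(n)$ be rational, and put $\delta=\theta^3$. There is a two-day household economy, with flat tariffs, no public uncertainty and second-day discount factor $\gamma$, in which only $2n$ classes $i^\pm$ have a choice. Class $i^\pm$ chooses $a_i^\pm\in[0,1]$, and its marginal profit is $\delta^2G_i^\pm$. Writing $\chi=a^+-a^-$ and $\sigma=a^++a^--\mathbf 1$,*

$$G_i^\pm=-\kappa\sigma_i+O^*(\theta^2),\tag{8}$$

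$$G_i^+-G_i^-=\frac{\gamma\theta^2}{2}\Big[(Q\chi+h)_i+O^*\big(\theta+\|\sigma\|_\infty\big)\Big].\tag{9}$$

*If the AMM is computable, the economy can be built in time polynomial in the input length and $1/\theta$.*

*Proof.* **Step 1: Households.** Each class $i^\pm$ has mass $\delta$. Its members have an initially empty battery of capacity $2$, a power limit of $1$ and a connection limit of $2$.

A net generation (generation minus load) of $3$ forces the household to charge one unit, and $-3$ forces it to discharge one unit. A net generation of $1$ or $-1$ leaves the battery free, and keeps the household a seller or a buyer, respectively.

Both days have the same odd number of sessions. Each household has one free session per day, never among the last four. Its forced sessions alternate between charging and discharging, starting with a charge. The exception is the end of day 2, where the last four are charge, charge, discharge, discharge.

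On day 1 the household can thus charge any $a\in[0,1]$ in its free session. On day 2 the final double charge requires an empty battery, so it must discharge exactly $a$ in its free session. The slot of that discharge is drawn at the start of day 2 from a distribution specific to the class. Hence

$$G_i^\pm=\delta^{-1}\big(\gamma\,\mathbb E[\text{discharge price}]-\text{charge price}\big).$$

Two further classes, generators and consumers without batteries, set the fixed flows to the values required below. This is also possible when supply and demand are prescribed separately, because the targets are positive constants and the storage classes have total mass $2n\delta$. Padding sessions complete the two days.

**Step 2: Charging blocks.** Day 1 has one block for each $i$. Both $i^+$ and $i^-$ charge in its slot 1. Choose the fixed flows so that $z=z^\circ-\delta\sigma_ie_1$. With $p^\circ=F_1(z^\circ)$, both classes pay $p^\circ+\kappa\delta\sigma_i+O(\delta^2)$.

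**Step 3: Coupling blocks.** Day 2 has one block for each matrix $D_\ell$ of Lemma 1. Let $D_\ell^\pm$ be its entrywise positive and negative parts, and let $|D_\ell|=D_\ell^++D_\ell^-$. A member of $i^\pm$ discharges in slot $\nu$ of this block with probability $\theta(D_\ell^\pm)_{\nu i}$. Since $a^\pm=(\mathbf 1+\sigma\pm\chi)/2$, the fixed flows can be chosen so that

$$z=z^\circ+\frac{\delta\theta}{2}\big(D_\ell\chi+|D_\ell|\sigma\big).$$

By Taylor's theorem, the deviations of these prices from $F(z^\circ)$ contribute $O^*(\theta^2)$ to each $G_i^\pm$. Their contribution to $G^+-G^-$ is

$$\frac{\gamma\theta^2}{2}\sum_\ell D_\ell^\top J\big(D_\ell\chi+|D_\ell|\sigma\big)+O^*(\theta^3)=\frac{\gamma\theta^2}{2}\Big[Q\chi+O^*\big(\theta+\|\sigma\|_\infty\big)\Big].$$

**Step 4: Reference blocks.** Since $J_{11}<0$, there are fixed rational points $z^L,z^H$ near $z^\circ$ whose slot-1 prices satisfy $p^L<p^\circ<p^H$. Fix a rational $\gamma<1$ with $\gamma p^L<p^\circ<\gamma p^H$.

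Add to day 2 a group of $\lceil\theta^{-3}\rceil$ blocks based at $z^L$, and as many based at $z^H$. Each class spreads its remaining discharge probability over slot 1 of these blocks, uniformly within each group. Their prices stay within $O^*(\delta\theta^3)$ of $p^L$ and $p^H$. These deviations contribute $O^*(\theta^3)$ to $G_i^\pm$.

It remains to split each class's probability between the two groups. The coupling blocks use only $O^*(\theta)$ of it. So we can choose the split for $i^\pm$ such that, at the base prices $F(z^\circ)$, $p^L$ and $p^H$,

$$\gamma\,\mathbb E[\text{discharge price}]=p^\circ\pm\tfrac14\gamma\delta\theta^2h_i.$$

Adding the contributions of Steps 2–4 gives (8) and (9). The charge price cancels in (9).

For a computable AMM, approximate $J$ by finite differences. Round the entries of $D_\ell$ to within $\theta^3$, and then round the splits to within $\delta\theta^3$. The resulting errors fit in the remainders of (8) and (9). ∎

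### Proof of Proposition 5

**An expressive point.** Since $\rho'$ is continuous and not constant, there are rational $b',b''\in(0,B)$ with $k'=-\rho'(b')<k''=-\rho'(b'')$. Take $K=2q$ slots. Let $z^\circ$ hold the inventory at $b'$ for $q$ sessions and then at $b''$ for $q$ sessions.

The Jacobian is lower triangular. Its entries on and below the diagonal are $-k'$ in the first $q$ rows and $-k''$ in the others. So $J_{11}<0$ and $J\ne J^\top$. If $u$ consists of $q$ entries $1$ followed by $q$ entries $-1$, then

$$u^\top Ju=k''\,\frac{q(q-1)}2-k'\,\frac{q(q+1)}2.$$

This is positive for a large enough constant $q$. Parts (a) and (b) use nothing about the AMM except the existence of an expressive point.

**Part (a).** Apply Lemma 2 with $n=1$, $Q=1$, $h=0$ and small $\theta$. Consider the path of profiles

$$(a^+,a^-)=\begin{cases}(1+\sigma,0),&\sigma\in[-\theta,0],\\(1,\sigma),&\sigma\in[0,\theta].\end{cases}$$

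Along it $\chi\ge1-\theta$, so (9) gives $G^+>G^-$. By (8), both are positive at $\sigma=-\theta$ and both are negative at $\sigma=\theta$. There are three cases at $\sigma=0$.

- If $G^+\ge0\ge G^-$, then $(1,0)$ is an equilibrium.
- If $G^->0$, then $G^-=0<G^+$ at some $\sigma\in(0,\theta)$, which is an equilibrium.
- If $G^+<0$, then $G^+=0>G^-$ at some $\sigma\in(-\theta,0)$, which is an equilibrium.

Exchanging the roles of $a^+$ and $a^-$ gives an equilibrium with $G^+<G^-$. Prices determine $G^\pm$, so the two equilibria have different prices.

**Part (b).** Rubinstein (2018) shows that, for some constant accuracy, finding an approximate Nash equilibrium of a two-action polymatrix game of degree three with bounded payoffs is PPAD-hard. Let player $i$ use her first action with probability $(1+\chi_i)/2$. Her payoff difference between the two actions is affine in $\chi$.

After rescaling, the following problem is therefore PPAD-hard for some constant $\varepsilon_0>0$. Given $Q$ and $h$ with entries in $[-1,1]$, find $\chi\in[-1,1]^n$ such that

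$$(Q\chi+h)\cdot(\chi'-\chi)\le\varepsilon_0\quad\text{for all }\chi'\in[-1,1]^n.\tag{10}$$

Apply Lemma 2 and take an $\varepsilon$-equilibrium with $\varepsilon=\delta^2\theta^4$. Measured in units of $\delta^2$, any deviations at the given prices gain at most $\theta^4$ in total.

If $\sigma_i>0$, let both $i^\pm$ move to $0$. If $\sigma_i<0$, let both move to $1$. By (8), they gain at least $\kappa|\sigma_i|-O^*(\theta^2)$. Hence $\|\sigma\|_\infty=O^*(\theta^2)$, and then $G_i^\pm=O^*(\theta^2)$.

Now let all classes move to $a^\pm=(\mathbf 1\pm\chi')/2$. By (9), the total gain is

$$\tfrac12(G^+-G^-)\cdot(\chi'-\chi)-\tfrac12\,\sigma\cdot(G^++G^-)=\frac{\gamma\theta^2}{4}(Q\chi+h)\cdot(\chi'-\chi)+O^*(\theta^3).$$

Thus $(Q\chi+h)\cdot(\chi'-\chi)\le O^*(\theta)$. A sufficiently small inverse-polynomial $\theta$ gives (10), and the reduction runs in polynomial time.

**Part (c).** We use Theorem 1.2 of Ganor et al. (2021). There are constants $L_0,\varepsilon_1>0$ and dimensions $n'=O(n)$ with the following property. Suppose that one party holds $f_1:[0,1]^n\to[0,1]^{n'}$ and the other holds $f_2:[0,1]^{n'}\to[0,1]^n$, both $L_0$-Lipschitz in the max norm. Then finding $y$ with $\|f_2(f_1(y))-y\|_\infty\le\varepsilon_1$ takes $2^{\Omega(n)}$ bits of randomized communication.

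Each party extends its function by clipping the arguments to the cube, and convolves it with a smooth product kernel of small constant width. This preserves the range and the Lipschitz constant, and changes the composition by at most $\varepsilon_1/2$. It also bounds all first and second partial derivatives by a constant. We keep the names $f_1,f_2$.

The first class chooses $(y_1,y_2)$ and the second chooses $(y_3,y_4)$. Write $a=(y_1,y_2,y_3,y_4)$. Following the imitation idea of Roughgarden and Weinstein (2016), define

$$U(a)=-\tfrac12\|y_2-f_1(y_1)\|_2^2-\tfrac12\|y_4-f_2(y_3)\|_2^2,\qquad Ra=(y_4-y_1,\;0,\;y_2-y_3,\;0).$$

Let $H\ge1$ be a public polynomial bound on the norm of the Hessian of $U$. Apply Lemma 1 to $Q=I+R/H$.

Take a deterministic undiscounted economy whose $\ell$-th block has flows $z^\circ+\delta D_\ell a$, where $\delta$ is a small inverse polynomial. Assign the fixed flows to the first class. With $\zeta=\sum_\ell D_\ell^\top F(z^\circ)$, the vector of marginal revenues is $\delta\zeta+\delta^2Qa+O^*(\delta^3)$. Define the utilities by

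$$v_1+v_2=-\delta\,\zeta\cdot a+\delta^2\big(U(a)/H-\tfrac12\|a\|_2^2\big).$$

This expression splits into two concave functions. Each involves only one class's plan and that class's own $f_j$. The marginal payoffs are $(\delta^2/H)\,[\nabla U+Ra+O^*(\delta)]$.

Take an $\varepsilon$-equilibrium with $\varepsilon=\delta^4$. At fixed prices, the payoffs have a Hessian of norm at most $2\delta^2$. Testing the move from $a$ to $a+\delta(a'-a)$ therefore gives

$$(\nabla U(a)+Ra)\cdot(a'-a)\le O^*(\delta)\quad\text{for all }a'.$$

First let $a'$ replace $y_2$ by $f_1(y_1)$, or $y_4$ by $f_2(y_3)$. This shows that $\|y_2-f_1(y_1)\|$ and $\|y_4-f_2(y_3)\|$ are $O^*(\delta^{1/2})$, and hence so is $\|\nabla U\|$. Next let $a'$ replace $y_1$ by $y_4$, or $y_3$ by $y_2$. This shows that $\|y_4-y_1\|$ and $\|y_2-y_3\|$ are $O^*(\delta^{1/4})$.

It follows that $\|f_2(f_1(y_1))-y_1\|_\infty=O^*(\delta^{1/4})$, which is at most $\varepsilon_1/2$ for a suitable $\delta$. So $y_1$ solves the original fixed-point problem. The economy has size $S=\mathrm{poly}(n)$, which gives the bound $2^{S^{\Omega(1)}}$. ∎

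### Proof of Proposition 6

By (2), $r(1)=c(1)$. If this value exceeds $\underline\lambda$, choose a rational $y>1$ near $1$ with $r(y)>\underline\lambda$, and put $\lambda=\underline\lambda$. Otherwise choose a rational $y<1$ near $1$ with $r(y),c(y)<\overline\lambda$, and put $\lambda=\overline\lambda$. In both cases we may assume that $r$ and $c$ are $C^2$ near $y$.

**Inefficiency.** In the first case, fix demand at $1$ and let producers choose $s\in[1,y]$ at marginal cost $r(y)$. Then $s=y$ is an equilibrium, and it wastes $(y-1)(r(y)-\underline\lambda)$ per session.

In the second case, fix supply at $y$ and let consumers choose $d\in[y,1]$ at marginal value $c(y)$. Then $d=1$ is an equilibrium, and it wastes $(1-y)(\overline\lambda-c(y))$ per session.

Scaling all quantities leaves prices unchanged and scales the loss.

**Multiplicity and hardness.** Near $y$, condition (2) reads $yr-c=\lambda(y-1)$. Differentiating gives

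$$c'(y)-y\,r'(y)=r(y)-\lambda\ne0.$$

At $z^\circ=(y,-1)$, the Jacobian is

$$J=\begin{pmatrix}r'\\c'\end{pmatrix}\begin{pmatrix}1&y\end{pmatrix}.$$

It is not symmetric, because $c'\ne yr'$. For the same reason, $u^\top Ju$ is a product of two independent linear forms, so it takes positive values. Finally, $r'$ and $c'$ are nonpositive and not both zero, so a diagonal entry is negative. Thus $z^\circ$ is expressive, and the proofs of Proposition 5(a) and (b) apply unchanged. ∎
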